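# Overlap-profile orthogonal meta-learner for treatment effect estimation over time

Claude

*Autonomous unpublished manuscript*

## Abstract

Heterogeneous treatment effects (HTEs) of treatment sequences are hard to learn because few patients follow any given sequence. Hess et al. (2026) address this with a Neyman-orthogonal, overlap-weighted squared risk. We show that their weights do not control the variance once there are two treatment decisions, and that in simple designs no weighted squared risk can be learned at the usual rate. We therefore introduce the *overlap-profile* (OP) learner, whose oracle risk is convex but not quadratic. It keeps both guarantees of Hess et al., and its oracle risk has their weights for one-step predictions. In addition, its loss is bounded by an absolute constant for all propensity scores and all horizons. We prove a doubly robust finite-sample oracle inequality whose constants depend on neither overlap nor horizon. We also prove that, for every treatment assignment mechanism, our oracle risk is the largest that can be learned at rate $1/n$, up to absolute rescaling. Finally, we derive minimax rates for smooth HTEs under arbitrarily weak overlap over time.

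## 1 Introduction

HTEs over time describe how a patient with a given history would respond to one sequence of treatments rather than another. The main targets are conditional average treatment effects (CATEs) and conditional average potential outcomes (CAPOs). Model-agnostic *meta-learners* for both typically divide by a product of propensity scores, which can be very small (Frauen et al., 2025).

Hess et al. (2026) propose the weighted orthogonal (**WO**) learner as a remedy. Their main results (Theorems 4.3 and 4.5) are that its population risk equals an overlap-weighted oracle risk up to a constant, and that it is Neyman-orthogonal. They also prove a variance bound for one-step predictions and state that longer horizons are analogous.

However, a weight that depends on the present history cannot cancel a propensity score that depends on future covariates. With two decisions, the gradient of the WO loss can have infinite variance even though all weights are constant (Section 5). Changing the weights does not help. The information in the data about an error of size $\delta$ is, in general, not proportional to $\delta^2$.

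We propose the **OP**-learner, which measures each error by the information available about it:

1. Its population risk equals its oracle risk and is Neyman-orthogonal. Its loss is also *bounded by an absolute constant*.
2. It satisfies a *finite-sample oracle inequality* with a doubly robust remainder and no lower bound on the propensity scores.
3. Its oracle risk is *maximal*: it dominates, up to rescaling, every even convex risk that any method can learn at rate $1/n$.

Our **contributions** are as follows. **(1)** We construct a bounded orthogonal risk for CATEs and CAPOs at every horizon (Theorems 1 and 2). **(2)** We prove an oracle inequality for it and show that the risk cannot be improved (Theorems 3 and 4). **(3)** We derive minimax rates, and we exhibit a polynomial gap to existing learners (Theorem 5 and Section 5).

## 2 Related work

① **Average effects under weak overlap.** Truncating importance weights is a classical device (Ionides, 2008; Wang et al., 2017). For a scalar policy value in a multi-armed bandit, Ma et al. (2022) show that a suitable truncation is minimax optimal for each known behavior policy. Chatterjee and Diaconis (2018) determine the sample size that importance sampling needs. McClean et al. (2025) handle longitudinal positivity violations by changing the intervention. We keep the intervention fixed and learn a function, so the right truncation level varies with the patient and with the size of the error.

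② **Static HTE estimation.** The R-learner (Nie and Wager, 2021) minimizes an overlap-weighted orthogonal risk; see Morzywołek et al. (2023) and Foster and Syrgkanis (2023) for general theory. Minimax rates for static CATEs appear in Kennedy et al. (2024) and Liu and Neykov (2026). Dorn (2025) gives outcome regression rates under weak overlap.

③ **Meta-learners over time.** Frauen et al. (2025) introduce doubly robust (**DR**) and inverse-variance-weighted (**IVW**) learners. Garriga et al. (2026) extend the DR learner to survival outcomes. Their bounds compare the learner with an oracle regression on inverse-weighted pseudo-outcomes, which itself deteriorates under low overlap. Ma et al. (2026) develop weighted orthogonal learners for long-term effects and leave the optimal weight open in that setting. The closest work is Hess et al. (2026). All of these learners use squared losses.

| Learner | Orthogonal in all nuisances | Bounded loss at every horizon | Maximal oracle risk for every design |
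|---|:-:|:-:|:-:|
| DR | ✓ | ✗ | ✗ |
| IVW | ✗ | ✗ | ✗ |
| WO | ✓ | ✗ | ✗ |
| **OP** | ✓ | ✓ | ✓ |

*Ideas we borrow.* We use the augmentation of Bang and Robins (2005) and min–max estimation with a critic (Dikkala et al., 2020). Our oracle risk is a profile function in the spirit of Blanchet et al. (2019), and its dual involves the function of Huber (1964). Measuring errors by the difficulty of a two-point test follows Birgé (1983) and Donoho and Liu (1991). The penalties in Theorem 5 follow Barron et al. (1999).

**Research gap.** We know of no orthogonal learner for multi-step HTEs whose guarantees are free of overlap constants, and of no characterization of the risks for which such guarantees are possible.

## 3 Problem formulation

**Setup.** Fix a prediction time and a horizon $\tau\ge0$, and number the $T=\tau+1$ decisions $j=1,\dots,T$. Let $H_j$ be the history before treatment $A_j\in\{0,1\}$, so that $H_{j+1}$ contains $(H_j,A_j)$. The final outcome is $Y\in[0,1]$, and $Z=H_{T+1}=(H_T,A_T,Y)$. Let $X$ be $H_1$, as in Hess et al. (2026), or any function of it. All variables take values in standard Borel spaces. The *design* is the law of $(H_T,A_T)$. The letter $K$ denotes absolute constants.

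**Estimation task.** For the CATE of sequences $a\ne b$, put $\mathcal D=\{a,b\}$. For the CAPO of $a$, put $\mathcal D=\{a\}$. With $\sigma_a=1$ and $\sigma_b=-1$, the target is
$$\mu(x)=\sum_{d\in\mathcal D}\sigma_d\,\mathbb E\big[Y[d]\mid X=x\big].$$
Candidates $g$ take values in $[-1,1]$ for CATEs and in $[0,1]$ for CAPOs. Hence $|\mu-g|\le D:=|\mathcal D|$.

**Identifiability.** We assume consistency, sequential ignorability, and positivity, that is, $\pi_j^d=\mathbb P(A_j=d_j\mid H_j)>0$. Write
$$\Pi_j^d=\prod_{k\le j}\pi_k^d,\qquad \Pi^d=\Pi_T^d,\qquad I_j^d=\mathbf 1\{A_{1:j}=d_{1:j}\},\qquad \Pi_0^d=I_0^d=1 .$$
Let $\mathbb P^d$ be the law obtained by setting each $A_j=d_j$ and keeping all other conditional laws (Robins, 1986). Then $\mu(x)=\sum_d\sigma_d\mathbb E^d[Y\mid x]$, and
$$\mathbb E[I_j^dF(H_{j+1})\mid X]=\mathbb E^d[\Pi_j^dF(H_{j+1})\mid X].\tag{1}$$

**Overlap over time.** Let $\omega^d(x)=\mathbb E^d[\Pi^d\mid x]$ be the probability of following $d$. The WO-learner uses the weight $\prod_d\omega^d$. (Hess et al. also write $\omega^d$ as $\mathbb E[\Pi^d\mid x]$. The two versions agree in our examples, and Theorem 4 covers both.) Define
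$$\frac1{\omega(x)}=\sum_d\frac1{\omega^d(x)},\qquad \frac1{w(x)}=\sum_d\mathbb E^d\Big[\frac1{\Pi^d}\,\Big|\,x\Big],\qquad \phi_x(s)=\sum_d\mathbb E^d\Big[\min\Big(1,\frac s{\Pi^d}\Big)\,\Big|\,x\Big].$$
The weight $w$ is the IVW weight up to a factor $T$, and it can vanish identically. We call $\phi_x$ the *overlap profile*. It is concave and nondecreasing on $[0,\infty)$, with $\phi_x(0+)=0$ and $\phi_x(1)=D$.

## 4 Overlap-profile orthogonal meta-learner

We score a candidate $g$ by the smallest change to the observed outcomes that would make $g$ the true effect. Outcomes on rarely observed paths are cheap to change, but they can only be moved within a bounded range. This constraint removes the large inverse weights.

### 4.1 Population risk

**Definition 1 (Oracle risk).** For $y\in[0,1]$, $|s|\le1$ and $p\in(0,1]$, let $f(y,s,p)$ be the projection of $s/p$ onto $[y-3,y+2]$, and let $h(y,s,p)=2sf-pf^2$. Define
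$$c_x(s)=\sum_d\mathbb E^d[h(Y,\sigma_ds,\Pi^d)\mid x],\qquad \ell_x(\delta)=\max_{|s|\le1}\{2s\delta-c_x(s)\}.$$
Put $\mathcal R(\Delta)=\mathbb E[\ell_X(\Delta(X))]$. The *oracle risk* is $\mathcal L^*(g)=\mathcal R(\mu-g)$.

Next, let $\hat\pi_j^d\in(0,1]$ be any propensity estimates, with products $\hat\Pi_j^d$. The *shifted outcomes* and their *response functions* are
$$\hat m^d=Y-f(Y,\sigma_ds,\hat\Pi^d),\qquad \nu_j^d[\hat\pi](H_j,s)=\mathbb E^d[\hat m^d\mid H_j].$$
These can be fitted by the usual backward regression. At $s=0$ they are the standard response functions $\mu_j^d=\mathbb E^d[Y\mid H_j]$.

Let $y_0=-2$ if $\sigma_ds\ge0$, and $y_0=3$ otherwise. Since $\hat\Pi_T^d\le\hat\Pi_j^d$, both $\hat m^d$ and $\nu_j^d[\hat\pi]$ lie in the known interval
$$V_j^d=\big\{v\in[-2,3]:\ |v-y_0|\le(3-|s|/\hat\Pi_j^d)_+\big\}.$$

**Definition 2 (OP loss).** Let $\hat\eta=\{\hat\pi_j^d,\hat\nu_j^d\}$, where $\hat\nu_j^d(H_j,s)\in[-2,3]$ is any estimate of $\nu_j^d[\hat\pi]$. Let $\tilde\nu_j^d$ be its projection onto $V_j^d$, and let $W_j^d=I_j^d/\hat\Pi_j^d$. Define
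$$\gamma^d=W_T^d\hat m^d-\sum_{j=1}^T(W_j^d-W_{j-1}^d)\,\tilde\nu_j^d,$$
$$\psi(Z;g,s,\hat\eta)=\sum_dI_T^d(Y-\hat m^d)^2+2s\Big(\sum_d\sigma_d\gamma^d-g(X)\Big).$$
A *critic* is a measurable function $\lambda(x)\in[-1,1]$. The *population risk* is
$$\mathcal L(g;\hat\eta)=\sup_\lambda\mathbb E\,\psi(Z;g,\lambda(X),\hat\eta).$$
The true nuisance is $\eta=\{\pi_j^d,\nu_j^d[\pi]\}$.

**Theorem 1 (Bounded population risk).** *For every design and every horizon:*

*(a) $\mathcal L(g;\eta)=\mathcal L^*(g)$. This risk is convex in $g$, and its unique minimizer is $\mu$, up to null sets.*

*(b) For $|\delta|\le D$,*
$$\ell_x(\delta)=\min\Big\{\sum_d\mathbb E[I_T^d(u^d)^2\mid x]:\ Y-u^d(Z)\in[-2,3],\ \sum_d\sigma_d\mathbb E^d[u^d\mid x]=\delta\Big\},\tag{2}$$
*and $w(x)\delta^2\le\ell_x(\delta)\le\omega(x)\delta^2$.*

*(c) $|\psi|\le52$ for all $g$, $s$ and $\hat\eta$.*

*Proof.* See Supplement A.2. Part (b) is convex duality. For (c), the augmentation terms form a lower Riemann sum of $u\mapsto(3-u)_+$, so their total does not grow with $T$. ∎

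• **Remark 1.** If each $\Pi^d$ is a function of $X$, then $w=\omega$ and the oracle risk is quadratic. For $\tau=0$ and $X=H_1$, its weight is $\pi(1-\pi)$ for CATEs and $\pi$ for CAPOs. These are the WO weights.

### 4.2 Neyman-orthogonality

Write $\Delta\pi_j^d=\pi_j^d-\hat\pi_j^d$ and $\Delta\nu_j^d=\nu_j^d[\hat\pi]-\tilde\nu_j^d$, with the latter evaluated at $s=\lambda(X)$.

**Theorem 2 (Neyman-orthogonality).** *For every $\hat\eta$,*
$$\sup_g|\mathcal L(g;\hat\eta)-\mathcal L(g;\eta)|\le\sum_d\Big\{18\,\mathbb E^d\frac{(\hat\Pi^d-\Pi^d)^2}{\hat\Pi^d\vee\Pi^d}+6\sup_\lambda\sum_j\mathbb E\big[I_{j-1}^d|\Delta\pi_j^d\,\Delta\nu_j^d|\big]\Big\}.$$
*Moreover, $\sup_g|\mathcal L(g;\eta+r(\hat\eta-\eta))-\mathcal L(g;\eta)|=o(r)$ as $r\downarrow0$. Hence $D_\eta\mathcal L(g;\eta)=0$ for all $g$, and so $D_gD_\eta\mathcal L=0$.*

*Proof.* See Supplement A.2. The bound follows from an exact expansion of $\mathbb E\psi$ and needs no moment condition on inverse propensities. ∎

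### 4.3 Finite-sample guarantee

> **Algorithm 1 (OP learning).**
> 1. On one part of the data, fit $\hat\eta$ and choose a model class $\mathcal G$ and a critic class $\Lambda$.
> 2. On $n$ independent trajectories, form $\hat L(g,\lambda)=\frac1n\sum_i\psi(Z_i;g,\lambda(X_i),\hat\eta)$.
> 3. Return $\hat g\in\arg\min_{g\in\mathcal G}\max_{\lambda\in\Lambda}\hat L(g,\lambda)$.

All statements are conditional on step 1. The objective is convex in $g$, and $|\lambda(X)|$ acts as a patient-specific truncation level chosen from the data. Put
$$C(\lambda)=\mathbb E[c_X(\lambda(X))],\qquad G_\kappa(g,\lambda)=2\mathbb E[\lambda(\mu-g)]-\kappa C(\lambda).$$
The supremum of $G_\kappa(g,\cdot)$ over all critics is $\kappa\mathcal R((\mu-g)/\kappa)$, which is $\mathcal L^*(g)$ at $\kappa=1$. Nuisance errors enter through
$$e_j^d(\lambda)^2=\mathbb E\Big[I_{j-1}^d\frac{(\Delta\pi_j^d)^2}{\pi_j^d\vee\hat\pi_j^d}(\Delta\nu_j^d)^2\Big],\qquad \rho^d=\max_{j\ge0:\,I_j^d=1}\Big|\frac{\hat\Pi_j^d}{\Pi_j^d}-1\Big|,$$
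$$\mathcal E_\epsilon=\sum_d\Big\{\frac1\epsilon\sup_{\lambda\in\Lambda}\Big(\sum_je_j^d(\lambda)\Big)^2+\mathbb E\big[\rho^d\,\mathbf 1\{\rho^d>\sqrt\epsilon/4\}\big]\Big\}.$$

**Theorem 3 (Oracle inequality).** *Let $\mathcal G$ and $\Lambda$ be finite, and let $\alpha\in(0,1)$.*

*(a) For $\epsilon\in(0,\frac12]$, with probability at least $1-\alpha$,*
$$\max_{\lambda\in\Lambda}G_{1+\epsilon}(\hat g,\lambda)\le\min_{g\in\mathcal G}\max_{\lambda\in\Lambda}G_{1-\epsilon}(g,\lambda)+K\Big(\frac{\log(2|\mathcal G||\Lambda|/\alpha)}{\epsilon n}+\mathcal E_\epsilon\Big).$$

*(b) Let $S_n=\{0\}\cup\{2^{-k}:0\le k\le\log_2n\}$. Suppose that $\hat\phi$ satisfies $\phi_x\le\hat\phi_x\le M\phi_x$ on $S_n$. Take $\Lambda=\{\hat s(\cdot,g-g'):g,g'\in\mathcal G\}$, where*
$$\hat s(x,\delta)=\operatorname{sign}(\delta)\max\{s\in S_n:\hat\phi_x(s)\le|\delta|/12\}.$$
*Then, with probability at least $1-\alpha$,*
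$$\mathcal R\Big(\frac{\mu-\hat g}{48M}\Big)\le\min_{g\in\mathcal G}\mathcal R\big(2(\mu-g)\big)+K\Big(\frac{\log(2|\mathcal G|/\alpha)}n+\mathcal E_{1/2}\Big).$$

*Proof.* See Supplement A.2. Up to nuisance error, the second moment of $\psi$ is at most a constant times $C(\lambda)$. The term $-C(\lambda)$ in its mean therefore absorbs the fluctuations. ∎

• **Remark 2 (Double robustness).** If $\hat\pi=\pi$, then $\mathcal E_\epsilon=0$ for any $\hat\nu$. If $\hat\nu=\nu[\hat\pi]$, then $\mathcal E_\epsilon=0$ as soon as the relative errors $\rho^d$ are at most $\sqrt\epsilon/4$. The profile, which replaces the WO weight function, only has to be correct within a constant factor.

The standard response functions suffice when the propensity estimates are moderately accurate.

**Corollary 1.** *Let $\hat\nu_j^d=\hat\mu_j^d\in[0,1]$ for all $s$. Suppose that $\sum_j|\log(\hat\pi_j^d/\pi_j^d)|\le\epsilon/10$ holds $\mathbb P^d$-almost surely for each $d$. Then Theorem 3 holds with $\mu_j^d-\hat\mu_j^d$ in place of $\Delta\nu_j^d$ in $\mathcal E_\epsilon$, where $\epsilon=1/2$ in part (b).*

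### 4.4 Optimality

Fix a design. Let $\tilde{\mathcal R}\ge0$ be an even convex functional of the error, which may depend on the design. Call it *$\kappa$-learnable* if, for every $n$ and every two-element class $\mathcal G$, some estimator satisfies
$$\mathbb P\big(\tilde{\mathcal R}(\mu-\hat g)\le\kappa/n\big)\ge3/4$$
under every law with this design and with $\mu\in\mathcal G$. The estimator may know both the design and $\mathcal G$. Any guarantee of order $\log|\mathcal G|/n$ implies this property.

**Theorem 4 (Maximality).** *Let $\mathcal R$ be computed under any law with the given design.*

*(a) If $\tilde{\mathcal R}$ is $\kappa$-learnable, then $\tilde{\mathcal R}(\Delta/12)\le\kappa\,\mathcal R(\Delta)$ whenever $\|\Delta\|_\infty\le D$.*

*(b) The functional $\Delta\mapsto\max_\pm\mathcal R(\pm\Delta/288)$ is $K$-learnable.*

*(c) A weighted squared risk $\mathbb E[\tilde w\Delta^2]$ is $\kappa$-learnable for some $\kappa$ if and only if $\tilde w\le\kappa'w$ almost surely for some finite $\kappa'$.*

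*Proof.* See Supplement A.2. The minimizer in (2) yields two laws that are hard to distinguish. ∎

Thus the WO oracle risk is learnable at rate $1/n$ only when its weight is dominated by $w$. If $w=0$, no nonzero weight works, whereas $\mathcal L^*$ still identifies $\mu$.

The next result shows that the learner is also optimal for unweighted error. Let $\mathcal H_\beta$ be the set of candidates in the unit $\beta$-Hölder ball on $[0,1]^q$. Let $\|\cdot\|$ be the $L^2(\mathbb P_X)$ norm, and let $\phi=\mathbb E\phi_X$.

**Theorem 5 (Minimax rate).** *Fix a design in which $X$ has a density on $[0,1]^q$ with values in $[1/M,M]$, and in which $\phi/M\le\phi_x\le M\phi$ for all $x$. Let $\delta_n$ be the unique solution of*
$$\delta=\phi\big(n^{-1}\delta^{-1-q/\beta}\big).$$
*Then, over all laws with this design and $\mu\in\mathcal H_\beta$,*
$$\inf_{\hat g}\sup\mathbb E\|\hat g-\mu\|^2\asymp\delta_n^2,$$
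*with constants that depend only on $(\beta,q,M)$. A penalized OP-learner that does not use $\phi$ attains this rate whenever $\mathcal E_{1/2}\le\delta_n^{-q/\beta}/n$, in particular with the true propensities.*

*Proof.* See Supplement A.2. The upper bound uses critics $\theta(g-g')$ with dyadic $\theta$. The lower bound perturbs outcomes mainly on rarely observed paths. ∎

## 5 Examples

**(1) Low-overlap regime.** Suppose that $\phi(s)\asymp s^\chi$ on $[0,1]$, with $0<\chi\le1$.

*Results.* Theorem 5 gives $\delta_n\asymp n^{-1/(1+1/\chi+q/\beta)}$. For $\chi=1$ this is the ordinary regression rate. For $\chi<1$ we have $w=0$, because $\phi_x(s)/s\to1/w(x)$ as $s\downarrow0$.

**(2) Long horizons.** Let $X$ be uniform and $A_1$ a fair coin. Before each later decision, an independent uniform covariate $\xi_j\in(0,1)$ is observed, and $\mathbb P(A_j=1\mid H_j)=\xi_j$. Then $\omega^d=2^{-T}$, while $w=0$ for $T\ge2$.

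*Results.* Take $Y$ to be an independent fair coin. At $g=\mu$, the gradient of the WO loss is a constant multiple of the centered DR pseudo-outcome. Its variance is proportional to $\sum_d\mathbb E^d[1/\Pi^d]=\infty$. The variance bound of Hess et al. therefore does not extend to $\tau=1$.

Now let $T$ grow with $n$. Concavity of $\phi$ gives
$$\min\{1,\phi(1/n)\}\le\delta_n\le\max\{\phi(1/n),\ \phi(1/n)^{1/(2+q/\beta)}\}.$$
So $\delta_n\to0$ exactly when $n\Pi^d\to\infty$ in $\mathbb P^d$-probability for each $d$. Here $-\log(2\Pi^d)$ is a sum of $T-1$ independent standard exponentials. Fix $\zeta>0$. By the law of large numbers and Theorem 5, the OP-learner is uniformly consistent on $\mathcal H_\beta$ if $T\le(1-\zeta)\ln n$, and no estimator is if $T\ge(1+\zeta)\ln n$. The WO weights would suggest the larger threshold $\log_2n$.

**(3) A polynomial gap.** Consider the CAPO of $(1,1)$ with constant $X$. Let $A_1$, $Y$ and $\xi$ be independent, where $A_1$ and $Y$ are fair coins and $\xi\sim\mathrm{Bernoulli}(n^{-1/2})$ is observed after $A_1$. Let $\mathbb P(A_2=1\mid H_2)$ be $1/2$ if $\xi=0$ and $1/n$ if $\xi=1$. Every learner is given its true nuisances and the class $\mathcal G=\{k/(2n):0\le k\le2n\}$.

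*Results.* For $n\ge24$, the DR, IVW and WO learners have mean squared error at least $n^{-1/2}/K$. The OP-learner with constant critics $\Lambda=\pm S_n$ has mean squared error at most $K\log n/n$. The proof is in Supplement A.3.

**Limitations.** We assume bounded outcomes, have not optimized constants, and report no experiments. The guarantee in the full oracle risk needs suitable critics, such as those of Theorem 3(b). The inner maximization need not be concave. Our lower bounds treat the design as known, so they do not show that $\mathcal E_\epsilon$ is the best possible nuisance term.

**Conclusion.** For multi-step treatments, a weighted squared risk cannot in general reflect the information in the data. The overlap-profile risk does so up to absolute constants, and it can be learned with a bounded, orthogonal loss at every horizon.

## Supplement A: Proofs

### A.1 Lemmas

**Lemma A.1 (Scalar bounds).** *Let $f=f(y,s,p)$ and $h=h(y,s,p)$. Let $\hat f=f(y,s,\hat p)$, $\hat h=2s\hat f-p\hat f^2$ and $\rho=|\hat p/p-1|$.*

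*(i) $h$ is convex in $s$, with continuous derivative $2f$.*

*(ii) $\min(2|s|,s^2/p)\le sf\le h\le\min(6|s|,s^2/p)$, and $pf^2\le h$.*

*(iii) $|f-\hat f|\le3|p-\hat p|/(p\vee\hat p)$, and*
$$0\le h-\hat h\le\min\Big\{\frac{18(p-\hat p)^2}{p\vee\hat p},\ 9p\rho\Big\}.$$
*If $\rho\le1/4$, then also $h-\hat h\le4\rho^2h$.*

*Proof.* The point $f$ is the unique maximizer of $2su-pu^2$ over $u\in[y-3,y+2]$. This gives (i) and $h\ge\hat h$.

We have $f=\operatorname{sign}(s)\min(k,|s|/p)$, where $k\in[2,3]$ depends only on $y$ and the sign of $s$. Hence $pf^2\le sf$, and (ii) follows.

For $s\ne0$, the same formula shows that $\hat f/f$ lies between $1$ and $p/\hat p$. This gives the bound on $|f-\hat f|$. Since $\hat f$ is optimal for $\hat p$,
$$h-\hat h=(2sf-\hat pf^2)-(2s\hat f-\hat p\hat f^2)+(\hat p-p)(f^2-\hat f^2)\le|\hat p-p|\,|f^2-\hat f^2|.$$
Finally, $|f^2-\hat f^2|\le\min(6|f-\hat f|,9)$. If $\rho\le1/4$, then $|f^2-\hat f^2|\le f^2|1-(p/\hat p)^2|\le4\rho f^2$. ∎

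**Lemma A.2 (Oracle loss).** *The function $\ell_x$ is convex and nonnegative, with $\ell_x(0)=0$. Moreover,*
$$|s|\phi_x(|s|)\le c_x(s)\le6|s|\phi_x(|s|),\tag{3}$$
$$\phi_x(s_0)\ge2|\delta|\quad\Longrightarrow\quad\ell_x(\delta)\le2s_0|\delta|.\tag{4}$$
*For all candidates $g,g'$ and every critic $\lambda$,*
$$G_{3/2}(g',\lambda)\ge2\mathbb E[\lambda(g-g')]-12\,\mathbb E[|\lambda|\phi_X(|\lambda|)]-\tfrac12\mathcal R(2(\mu-g)).\tag{5}$$

*Proof.* Lemma A.1(ii) gives (3). The first claims follow because $c_x\ge0$ and $c_x(0)=0$.

For (4), note that $2s\delta-c_x(s)$ is nonpositive when $|s|\ge s_0$, by (3). It is at most $2s_0|\delta|$ otherwise.

Evaluating the definition of $\ell_x(2\delta)$ at $-s$ gives $2s\delta\ge-\frac12c_x(-s)-\frac12\ell_x(2\delta)$. Apply this with $s=\lambda$ and $\delta=\mu-g$, and bound $\frac12C(-\lambda)+\frac32C(\lambda)$ by (3). This proves (5). ∎

In the remaining lemmas, we fix $g$ and $\lambda$, and drop the index $d$ when treating one sequence. Write
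$$u_j=|\lambda(X)|/\hat\Pi_j,\qquad J=\max\{j\ge0:I_j=1\},\qquad U=\min(1,u_J).$$
Let $f,\hat f,h,\hat h$ be as in Lemma A.1, with $(y,s,p,\hat p)=(Y,\sigma_d\lambda(X),\Pi,\hat\Pi)$. Then $C(\lambda)=\sum_d\mathbb E^dh$. The sequence $u_j$ is nondecreasing, so
$$\sum_{j=1}^J(u_j-u_{j-1})(3-u_j)_+\le\int_0^{u_J}(3-u)_+\,du\le\tfrac92U,\qquad u_J(3-u_J)_+\le\min\big(3U,\tfrac94\big).\tag{6}$$

**Lemma A.3 (Size of the loss).** *We have $|\psi|\le26\sum_dU^d$ and*
$$\mathbb E\psi^2\le1352\Big\{8C(\lambda)+\sum_d\mathbb P(\rho^d>1/2)\Big\}.$$

*Proof.* Put $\tilde\nu_{T+1}=\hat m$. Since $W_0=1$ and $W_j=0$ for $j>J$,
$$\gamma-y_0=W_J(\tilde\nu_{J+1}-y_0)-\sum_{j=1}^J(W_j-W_{j-1})(\tilde\nu_j-y_0).$$
All differences $\tilde\nu_j-y_0$ have the same sign. They satisfy $|\tilde\nu_j-y_0|\le(3-u_j)_+$ for $j\le J$, and $|\tilde\nu_{J+1}-y_0|\le(3-u_J)_+$. So (6) gives $|\lambda(\gamma-y_0)|\le\frac92U$.

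Since $|\lambda|\le U$, we obtain $2|\lambda\gamma|\le15U$ and $2|\lambda g|\le2U$. Also $I_T\hat f^2\le9U$. This proves the first claim.

Let $\varphi(p)=\min(1,|\lambda|/p)^2$, which is nonincreasing. Then $U^2\le4\varphi(\Pi_J)+\mathbf 1\{\rho>1/2\}$. Set $I_{T+1}=\Pi_{T+1}=0$. By (1),
$$\mathbb E\varphi(\Pi_J)=\mathbb E^d\sum_{j=0}^T(\Pi_j-\Pi_{j+1})\varphi(\Pi_j)\le\mathbb E^d\!\int_0^\infty\!\varphi(p\vee\Pi_T)\,dp=2\,\mathbb E^d\min\Big(|\lambda|,\frac{\lambda^2}{\Pi_T}\Big)\le2\,\mathbb E^dh.$$
Now use $\psi^2\le2\cdot26^2\sum_d(U^d)^2$. ∎

**Lemma A.4 (Mean of the loss).** *Let $Q_j=\lambda(W_j-W_{j-1})\Delta\nu_j$. Then*
$$\mathbb E\psi=G_1(g,\lambda)+\sum_d(B^d+R^d),\qquad B^d=\mathbb E^d[h-\hat h],\qquad R^d=2\sigma_d\sum_j\mathbb EQ_j.$$
*Moreover, $\Delta\nu_j=0$ if $u_j\ge3$, and*
$$\sum_j|Q_j|\le7,\qquad |\mathbb E[Q_j\mid H_j]|=I_{j-1}u_j|\Delta\pi_j\,\Delta\nu_j|.\tag{7}$$

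*Proof.* Write $\nu_j=\nu_j[\hat\pi]$ and $\nu_{T+1}=\hat m$. Summation by parts gives
$$\lambda\gamma=\lambda\nu_1+\sum_{j=1}^T\lambda W_j(\nu_{j+1}-\nu_j)+\sum_{j=1}^TQ_j.$$
The points $\nu_j$, $\nu_{j+1}$ and $\tilde\nu_j$ all lie in $V_j$, which has length $(3-u_j)_+$. Hence all terms are bounded, and (6) gives the first bound in (7).

Each term of the middle sum has mean zero, by (1) and $\mathbb E^d[\nu_{j+1}\mid H_j]=\nu_j$. Also $\mathbb E[\lambda\nu_1]=\mathbb E^d[\lambda(Y-\hat f)]$ and $\mathbb E[I_T\hat f^2]=\mathbb E^d[\Pi\hat f^2]$. Therefore
$$\mathbb E\psi=2\mathbb E[\lambda(\mu-g)]-\sum_d\mathbb E^d\hat h+\sum_dR^d,$$
which is the stated expansion. The identity in (7) follows from $\mathbb E[W_j-W_{j-1}\mid H_j]=I_{j-1}\Delta\pi_j/\hat\Pi_j$. ∎

**Lemma A.5 (Remainders).** *For $\epsilon\in(0,\frac12]$,*
$$0\le B^d\le\tfrac\epsilon4\mathbb E^dh+9\,\mathbb E[\rho\,\mathbf 1\{\rho>\sqrt\epsilon/4\}],$$
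$$|R^d|\le\tfrac\epsilon4\mathbb E^dh+\tfrac{16}\epsilon\Big(\sum_je_j\Big)^2+19\,\mathbb P(\rho>1/2).$$

*Proof.* For $B^d$, split according to whether $|\hat\Pi/\Pi-1|\le\sqrt\epsilon/4$, and apply Lemma A.1(iii) and (1).

For $R^d$, let $N=\min\{j:\hat\Pi_j<\Pi_j/2\}$, with $N=\infty$ if there is no such $j$. The events $\{N=j\}$ and $\{N>j\}$ are determined by $H_j$. Let $\mathcal B=\{N\le T,\ I_N=1\}$, which is contained in $\{\rho>1/2\}$. We split $\sum_j\mathbb EQ_j$ into three parts.

*Terms with $j>N$.* These vanish outside $\mathcal B$. By (7), they contribute at most $7\mathbb P(\mathcal B)$ in absolute value.

*The term $j=N$.* Here $\hat\pi_j<\pi_j$. So (7) gives $|\mathbb E[Q_j\mid H_j]|\le\frac94I_{j-1}\pi_j=\frac94\mathbb E[I_j\mid H_j]$. The total is at most $\frac94\mathbb P(\mathcal B)$.

*Terms with $j<N$.* Put $p_j=\Pi_{j-1}(\pi_j\vee\hat\pi_j)$. Then $\Pi_T\le p_j\le2\hat\Pi_j$, so $u_j\le2|\lambda|/p_j$. If $u_j<3$, it follows that
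$$p_ju_j^2\le\min(6|\lambda|,\ 4\lambda^2/\Pi_T)\le4h.$$
By (7), the Cauchy–Schwarz inequality and (1),
$$|\mathbb E[Q_j\mathbf 1\{j<N\}]|\le\big(\mathbb E^d[p_ju_j^2\mathbf 1\{j<N,\,u_j<3\}]\big)^{1/2}e_j\le2(\mathbb E^dh)^{1/2}e_j.$$

Thus $|R^d|\le19\mathbb P(\mathcal B)+4(\mathbb E^dh)^{1/2}\sum_je_j$. Young's inequality completes the proof. ∎

**Lemma A.6 (Deviation).** *Let $K_0=22000$, $\epsilon\in(0,\frac12]$ and $z>0$. For fixed $g$ and $\lambda\in\Lambda$, with probability at least $1-2e^{-z}$,*
$$|\hat L(g,\lambda)-G_1(g,\lambda)|\le\epsilon C(\lambda)+K_0\Big(\frac z{\epsilon n}+\mathcal E_\epsilon\Big).$$
*The same holds with $3\epsilon/4$ in place of $\epsilon$ as the coefficient of $C(\lambda)$.*

*Proof.* Since $|\psi|\le52$, Bernstein's inequality gives
$$|\hat L-\mathbb E\psi|\le\sqrt{2z\,\mathbb E\psi^2/n}+70z/n$$
with the stated probability. By Young's inequality and Lemma A.3, the right side is at most
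$$\tfrac\epsilon4C(\lambda)+\sum_d\mathbb P(\rho^d>1/2)+\frac{K_0z}{\epsilon n}.$$
Add the bounds of Lemmas A.4 and A.5, and use $\mathbb P(\rho>1/2)\le2\mathbb E[\rho\mathbf 1\{\rho>\sqrt\epsilon/4\}]$. ∎

### A.2 Theorems

**Proof of Theorem 1.** We start with (b). By Lemma A.1(i),
$$\tfrac12c_x'(s)=\sum_d\sigma_d\mathbb E^d[f(Y,\sigma_ds,\Pi^d)\mid x].$$
This is continuous and nondecreasing in $s$. It is at least $D$ at $s=1$ and at most $-D$ at $s=-1$. So, for $|\delta|\le D$, there is a smallest $s^*$ with $c_x'(s^*)=2\delta$. This point is measurable in $(x,\delta)$ and attains $\ell_x(\delta)$.

The shifts $u^d=f(Y,\sigma_ds^*,\Pi^d)$ are feasible in (2). By (1), their cost is $2s^*\delta-c_x(s^*)=\ell_x(\delta)$. For any other feasible $u$, the inequality $h\ge2\sigma_ds^*u^d-\Pi^d(u^d)^2$ shows that the cost is at least $\ell_x(\delta)$. This proves (2).

The choice $u^d=\sigma_d\delta\,\omega/\omega^d$ is feasible and costs $\omega\delta^2$. If $w>0$, then $c_x(s)\le s^2/w$ and $w\le1/D$. Taking $s=w\delta$ gives $\ell_x(\delta)\ge w\delta^2$, which is trivial if $w=0$.

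For (a), Lemma A.4 gives $\mathbb E\psi=G_1(g,\lambda)$ at $\hat\eta=\eta$. Maximizing pointwise in $x$ gives $\mathcal L(g;\eta)=\mathcal L^*(g)$. Convexity follows from Lemma A.2. If $\ell_x(\delta)=0$, then (2) and positivity force $u^d=0$ $\mathbb P^d$-almost surely, so $\delta=0$. Hence $\mu$ is the unique minimizer.

Part (c) follows from Lemma A.3. ∎

**Proof of Theorem 2.** By Lemma A.4, the difference of risks is at most $\sup_\lambda\sum_d(B^d+|R^d|)$. Bound $B^d$ by Lemma A.1(iii). Bound $R^d$ by (7), using $u_j<3$ whenever $\Delta\nu_j\ne0$. This gives the stated inequality.

Now apply it to $\eta_r=\eta+r(\hat\eta-\eta)$. The propensities differ from the truth by at most $r$, and their product by at most $Tr$. Put $t_r=\min(1,Tr/\Pi)$. The first term is then at most $18Tr\,\mathbb E^dt_r$.

Projection onto $V_j$ does not increase the distance to $\nu_j[\pi_r]$. So Lemma A.1(iii) gives, uniformly in $s$,
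$$|\Delta\nu_j|\le\big|\nu_j[\pi_r]-\nu_j[\pi]\big|+5r\le3\,\mathbb E^d[t_r\mid H_j]+5r.$$
By (1), the second term is at most $6Tr(3\mathbb E^dt_r+5r)$. Finally, $\mathbb E^dt_r\to0$ by positivity and dominated convergence. ∎

**Proof of Theorem 3.** (a) Apply Lemma A.6 with $z=\log(2|\mathcal G||\Lambda|/\alpha)$ and a union bound. With probability at least $1-\alpha$, all pairs $(g,\lambda)$ satisfy
$$G_{1+\epsilon}-\varsigma\le\hat L\le G_{1-\epsilon}+\varsigma,\qquad \varsigma=K_0\big(z/(\epsilon n)+\mathcal E_\epsilon\big).$$
The claim follows from the definition of $\hat g$.

(b) Take $\epsilon=1/2$ and note that $|\Lambda|\le|\mathcal G|^2$. Fix $g\in\mathcal G$, and put $\Delta=g-\hat g$ and $\lambda=\hat s(\cdot,\Delta)\in\Lambda$. Then $\lambda\Delta\ge0$ and $\phi_X(|\lambda|)\le|\Delta|/12$. Combining (5), part (a), and $G_{1/2}(g,\cdot)\le\frac12\mathcal R(2(\mu-g))$ gives
$$\mathbb E|\lambda\Delta|\le\mathcal R(2(\mu-g))+2\varsigma.$$

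Since $\hat\phi_x(1)\ge1>|\Delta|/12$, the point $|\lambda|$ has a successor $s^+$ in $S_n$. It satisfies $s^+\le2|\lambda|+2/n$ and $\phi_X(s^+)>|\Delta|/(12M)$. By (4),
$$\ell_X\big(\Delta/(24M)\big)\le s^+|\Delta|/12\le|\lambda\Delta|+1/n.$$
By convexity,
$$\mathcal R\Big(\frac{\mu-\hat g}{48M}\Big)\le\frac12\mathcal R\Big(\frac{\mu-g}{24M}\Big)+\frac12\mathcal R\Big(\frac\Delta{24M}\Big)\le\mathcal R(2(\mu-g))+\varsigma+\frac1n.$$
The last step uses that $\mathcal R$ is nondecreasing along rays from $0$. ∎

**Proof of Corollary 1.** Put $\theta=\epsilon/10$ and $r_j=\Pi_j/\hat\Pi_j$. Along the sequence $d$, we have $N=\infty$, $\rho\le\sqrt\epsilon/4$ and $\sum_j|r_j-r_{j-1}|\le\theta e^\theta$. Also
$$|\Delta\nu_j|\le\mathbf 1\{u_j<3\}\,|\mu_j-\hat\mu_j|+\mathbb E^d[\,|\hat f|\mid H_j].$$
Insert this in (7). The first part is handled as in Lemma A.5. By (1) and $|\lambda\hat f|\le e^\theta h$, the second part adds to $|R^d|$ at most
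$$2\,\mathbb E^d\Big[|\lambda\hat f|\sum_j|r_j-r_{j-1}|\Big]\le2\theta e^{2\theta}\,\mathbb E^dh\le\tfrac\epsilon4\mathbb E^dh.$$
The slack in Lemma A.6 absorbs this term, and the proof of Theorem 3 is unchanged. ∎

**Proof of Theorem 4.** (a) Let $u^d$ be the optimal shifts in (2) for $\delta=\Delta(X)$. Put $\bar u^d=\mathbb E^d[u^d\mid H_T]\in[-3,3]$. We define two laws with the given design.

- Under $P_0$, the outcome is a fair coin.
- Under $P_1$, the outcome is Bernoulli with mean $\frac12+\bar u^d/6$ on $\{I_T^d=1\}$, and a fair coin elsewhere.

Their targets satisfy $\mu_1-\mu_0=\Delta/6$. We use the inequality
$$\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+v)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le4v^2.\tag{8}$$
Together with Jensen's inequality, it gives $\mathrm{KL}(P_1\|P_0)\le\mathcal R(\Delta)/9$.

Theorem 1(b) gives $\mathcal R(\Delta)\le1$; for CATEs, note that $\omega^a+\omega^b\le1$ implies $\omega\le1/4$. If $\mathcal R(\Delta)>0$, take $n=\lceil1/\mathcal R(\Delta)\rceil\le2/\mathcal R(\Delta)$. By Pinsker's inequality, $\mathrm{TV}(P_0^n,P_1^n)\le1/3$.

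Apply learnability to $\mathcal G=\{\mu_0,\mu_1\}$. Under $P_0^n$, the two events $\{\tilde{\mathcal R}(\mu_i-\hat g)\le\kappa/n\}$ have probabilities at least $3/4$ and $3/4-1/3$. So they intersect. Evenness and convexity give
$$\tilde{\mathcal R}(\Delta/12)\le\kappa/n\le\kappa\mathcal R(\Delta).$$
If $\mathcal R(\Delta)=0$, the same argument applies to every $n$.

(b) Use Theorem 3(b) with $\hat\pi=\pi$, $\hat\phi=\phi$ and $\hat\nu=0$, so that $\mathcal E_{1/2}=0$. With probability at least $3/4$, it gives $\mathcal R^\circ((\mu-\hat g)/48)\le K/n$, where $\circ$ refers to the law that generated the data. The profile depends only on the design, so (3) gives $c_x(\pm s)\ge c_x^\circ(s)/6$. Hence $\ell_x(\pm\delta/6)\le\ell_x^\circ(\delta)/6$, and (b) follows.

(c) Sufficiency follows from the estimator in (b) and $\ell_x^\circ(\delta)\ge w\delta^2$. For necessity, let $s\in(0,1]$ and define $w_s$ by
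$$1/w_s=\sum_d\mathbb E^d[1/(\Pi^d\vee s)\mid x].$$
Then $w_s\le1$, and $w_s\downarrow w$ as $s\downarrow0$. The shifts $u^d=\sigma_dsw_s/(\Pi^d\vee s)$ are feasible in (2) for $\delta=s$, so $\ell_x(s)\le s^2w_s$. Applying (a) to $\Delta=s\mathbf 1_E$ gives $\mathbb E[\tilde w\mathbf 1_E]\le144\kappa\,\mathbb E[w_s\mathbf 1_E]$ for every measurable set $E$. Letting $s\downarrow0$ yields $\tilde w\le144\kappa w$ almost surely. ∎

**Proof of Theorem 5.** Below, $K'$ and implied constants depend only on $(\beta,q,M)$.

The right side of the defining equation is continuous, positive, nonincreasing in $\delta$, and at most $2$. So $\delta_n\in(0,2]$ exists and is unique. Put
$$s_n=n^{-1}\delta_n^{-1-q/\beta},\qquad r_n=s_n\delta_n=\delta_n^{-q/\beta}/n.$$
If $s_n>1$, then $\delta_n=D\ge1$ and so $s_n\le1/n$, a contradiction. Hence $s_n\le1$ and $\delta_n=\phi(s_n)\ge s_n$.

*The learner.* For each $i\ge0$, the class $\mathcal H_\beta$ has a sup-norm $2^{-i}$-net $\mathcal G_i$ with $\log|\mathcal G_i|\le K'2^{iq/\beta}$ (Kolmogorov and Tikhomirov, 1959). Let $\mathcal G$ be the disjoint union of these nets, and put $\operatorname{len}(g)=\log|\mathcal G_i|+i+1$ for $g\in\mathcal G_i$.

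Let $\Lambda$ consist of the critics $\theta_k(g-g')$, where $g,g'\in\mathcal G$, $k\in\mathbb Z$ and $\theta_k=2^k/n\le1/2$. Give such a critic the length $\operatorname{len}(g)+\operatorname{len}(g')+|k|+1$. Then $\sum e^{-\operatorname{len}}\le1$ on both classes. With $\operatorname{pen}=2K_0\operatorname{len}/n$, let $\hat g$ minimize
$$\sup_{\lambda\in\Lambda}\{\hat L(g,\lambda)-\operatorname{pen}(\lambda)\}+3\operatorname{pen}(g).$$
A minimizer exists because $\hat L$ is bounded and $\operatorname{pen}$ has finite sublevel sets on $\mathcal G$.

*Upper bound.* Apply Lemma A.6 to all pairs, with $\epsilon=1/2$ and $z=\operatorname{len}(g)+\operatorname{len}(\lambda)+\log(2/\alpha)$. Compare the criterion at $\hat g$ and at $g$. For $\Delta=g-\hat g$ and $\lambda=\theta_k\Delta$, the terms $\operatorname{pen}(\hat g)$ cancel. So, with probability at least $1-\alpha$, for all $g$ and $k$,
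$$G_{3/2}(\hat g,\lambda)\le\tfrac12\mathcal R(2(\mu-g))+K\Big(\frac{\operatorname{len}(g)+|k|+\log(2/\alpha)}n+\mathcal E_{1/2}\Big).\tag{9}$$

Choose $i$ with $\delta_n/(8M)<2^{-i}\le\delta_n/(4M)$, and $g\in\mathcal G_i$ within $2^{-i}$ of $\mu$. Since $\phi_x(s_n)\ge\delta_n/M$, (4) gives $\mathcal R(2(\mu-g))\le r_n$.

Choose $k$ with $s_n/(24M\delta_n)<\theta_k\le s_n/(12M\delta_n)$. Then $2^k\asymp\delta_n^{-2-q/\beta}$, so $\operatorname{len}(g)+|k|+1\le K'nr_n$. Concavity gives $\phi(s)\le\delta_n(1+s/s_n)$, and hence $\phi_X(|\lambda|)\le M\delta_n+|\Delta|/12$. Now (5) and (9) yield
$$\theta_k\big(\|\Delta\|^2-12M\delta_n\|\Delta\|\big)\le K'r_n\log(2/\alpha).$$
Since $\theta_k\asymp r_n/\delta_n^2$, we get $\|\hat g-\mu\|^2\le K'\delta_n^2\log(2/\alpha)$. The estimator does not depend on $\alpha$, so integrating this tail bound proves the upper bound.

*Lower bound.* Partition $[0,1]^q$ into $L^q$ equal cubes, where $L=\lceil\delta_n^{-1/\beta}\rceil$. Let $\zeta_k$ be the rescaled copy, on cube $k$, of a fixed nonzero smooth $[0,1]$-valued function supported inside the unit cube. For $v\in\{0,1\}^{L^q}$, put $\Delta_v=c_0\delta_n\sum_kv_k\zeta_k$.

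Let $P_v$ have the given design and Bernoulli outcomes. On $\{I_T^d=1\}$ their mean is
$$\frac12+\sigma_d\,\Delta_v(X)\,\frac{\min(1,s_n/\Pi^d)}{\phi_X(s_n)},$$
and elsewhere it is $1/2$. The perturbation is at most $c_0M$ in absolute value. The target under $P_v$ is $\frac12\sum_d\sigma_d+\Delta_v$. For small $c_0=c_0(\beta,q,M)$, these are valid laws with targets in $\mathcal H_\beta$.

Suppose that $v$ and $v'$ differ only in $v_k=1$ and $v'_k=0$. Use (8), (1), and $\Pi\min(1,s/\Pi)^2\le s\min(1,s/\Pi)$ to get
$$\mathrm{KL}(P_v\|P_{v'})\le4c_0^2M^2\,\mathbb E\big[\mathbf 1\{X\in\text{cube }k\}\,s_n\phi_X(s_n)\big]\le4c_0^2M^4L^{-q}r_n\le4c_0^2M^4/n.$$
For small $c_0$, the $n$-fold laws of neighboring vertices are thus within total variation $1/2$.

Assouad's lemma (Tsybakov, 2009, Theorem 2.12) states that, in this case, every estimator of $v$ has worst-case expected Hamming error at least $L^q/4$. Decode each $v_k$ from $\hat g$ by taking the nearer of the two possible targets on cube $k$. Each error costs at least $\delta_n^2L^{-q}/K'$ in squared norm. Hence $\max_v\mathbb E\|\hat g-\mu\|^2\ge\delta_n^2/K'$. ∎

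### A.3 The gap in Example 3

Here all response functions equal $1/2$. The centered DR pseudo-outcome is $W_T(Y-\frac12)$; let $\Sigma$ be its sum over the sample.

Put $z=g-\frac12$. Up to a positive factor and an additive constant, each of the DR, IVW and WO losses has the form $b_2z^2-2b_1z\Sigma$. For DR and IVW, $b_2=n$ and $b_1=1$. For WO, $b_1=\omega^a\ge1/8$, and $b_2$ is the sum of the orthogonalized weights in Definition 4.2 of Hess et al. (2026). Each such weight has three terms bounded by one, so $|b_2|\le3n$.

With probability at least $n^{-1/2}/4$, some patient has $\xi=1$ and $A_1=A_2=1$. This patient contributes $\pm n$ to $\Sigma$, with an independent fair sign. So $|\Sigma|\ge n$ with probability at least $n^{-1/2}/8$. On that event, the loss is strictly monotone on $|z|<1/24$. The mesh of $\mathcal G$ is at most $1/48$, so every minimizer has $|z|\ge1/48$. This proves the lower bound.

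For the OP-learner, $\mu\in\mathcal G$ and $\phi(s)\le4s+n^{-1/2}$. Apply Theorem 3(a) with $\epsilon=1/2$ and $\alpha=1/n$, together with (3). With probability at least $1-1/n$,
$$2s|\hat g-\mu|\le9s\,\phi(s)+K\log n/n\qquad\text{for all }s\in S_n.$$
Take $s$ within a factor two of $\sqrt{\log n/n}$. Since $|\hat g-\mu|\le1$ always, this gives $\mathbb E(\hat g-\mu)^2\le K\log n/n$. ∎
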